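\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\vb}{\bm{b}}\newcommand{\vc}{\bm{c}}\newcommand{\ve}{\bm{e}}
\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}
\newcommand{\vB}{\bm{B}}\newcommand{\vC}{\bm{C}}\newcommand{\vD}{\bm{D}}
\newcommand{\vE}{\bm{E}}\newcommand{\vL}{\bm{L}}\newcommand{\vM}{\bm{M}}
\newcommand{\vV}{\bm{V}}\newcommand{\vW}{\bm{W}}
\newcommand{\bVV}{\bm{\mathcal{V}}}\newcommand{\bWW}{\bm{\mathcal{W}}}
\newcommand{\HH}{\mathcal{H}}\newcommand{\MM}{\mathcal{M}}
\newcommand{\RR}{\mathcal{R}}\newcommand{\GG}{\mathcal{G}}
\newcommand{\spK}{\mathscr{K}}\newcommand{\spC}{\mathbb{C}}
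\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{trace}

\title{Low-rank-modified Galerkin restarts with fixed block size\\
for Lyapunov and Riccati equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a projection method for a large matrix equation is restarted, the rank of the residual typically multiplies with each cycle. The usual remedy is compression, whose analysis presupposes that the iteration terminates. We introduce a low-rank modification of the projected equation that keeps the block size fixed. It costs one small Riccati equation per cycle and selects, in the Loewner order, the largest approximation on the Krylov subspace whose residual is bounded below by $-\delta I$. This residual differs by a matrix of norm $\delta$ from a semi-definite matrix of rank at most $r$, the width of the factor of the constant term. In exact arithmetic and with suitable tolerances $\delta$, the restarted method reaches any residual norm $\eps$ for every restart length $m\ge1$. This holds for all stable Lyapunov equations and all stabilizable and detectable Riccati equations, without assumptions on the field of values, large linear solves, or a stabilizing initial guess. For fixed $m$ it needs $\mathcal O(\eps^{-1/(2m-1)})$ cycles. For Lyapunov equations with $r=1$, this order is optimal among restarts that keep one column and discard terms whose norms sum to at most $\eps$. With $m$ of order $\log(\kappa/\eps)$, a Lyapunov equation with condition number $\kappa$ requires $\mathcal O(r\kappa\log(\kappa/\eps))$ matrix-vector products. For $r=1$, $\eps\le\kappa^{-3}$, and large dimension, even unrestarted Krylov methods have no better worst-case order. An analogous dimension-free upper bound holds for Riccati equations.
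\end{abstract}

\noindent\textbf{Novelty statement.} A restarted polynomial Krylov method for Lyapunov and Riccati equations is given whose block size never grows and whose convergence is proved under the standard stabilizability and detectability assumptions alone.

\section{Introduction}\label{sec:intro}
This paper concerns limited-memory solvers for the algebraic Riccati equation
\begin{equation}\label{eq:are}
 \RR(X):=AX+XA^*-XSX+\vC\vC^*=0,\qquad S=\vD\vD^*,
\end{equation}
and for the Lyapunov equation $AX+XA^*+\vC\vC^*=0$, which is the case $S=0$. The matrix $A\in\spC^{n\times n}$ is large and is accessed only through products, while $\vC\in\spC^{n\times r}$ and $\vD\in\spC^{n\times p}$ have few columns. Bold symbols denote vectors, block vectors, and bases. We write $\norm{\cdot}$ for the spectral norm and $\preceq$ for the Loewner order. A matrix is \emph{stable} if its eigenvalues have negative real part. The two equations are central to model reduction, filtering, and optimal control; see \cite{Ant05,LanR95,Sim16}.

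We assume throughout that $(A,\vC)$ is stabilizable and $(\vD^*,A)$ is detectable. Then \eqref{eq:are} has exactly one solution $X\succeq0$, and $A-XS$ is stable. If $(A,\vC)$ is controllable, $X$ is positive definite \cite{LanR95}. For $S=0$ our assumption just says that $A$ is stable. We scale the equation so that $\norm{\vC}=1$, and all statements refer to exact arithmetic.

Projection onto a block Krylov subspace \cite{Saa90} is the standard approach when linear systems with $A$ cannot be solved. Its weakness is the storage of the basis. For Hermitian Lyapunov equations this can be avoided by a second Lanczos pass \cite{Kre08} or by compressing the Lanczos basis \cite{CasHK25}. For non-Hermitian ones there are sketched and truncated methods \cite{PalSS23} and the compress-and-restart method of Kressner, Lund, Massei, and Palitta \cite{KreLMP21}. In the latter, the residual rank may double with each restart and is then reduced by truncation. The analysis in \cite[Section~3]{KreLMP21} bounds the final error provided that the method terminates. It bounds neither the number of cycles nor the block size.

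Lund and Palitta \cite{LunP23}, building on \cite{FroLS20}, add a matrix of rank at most $r$ to the coefficient of the projected Lyapunov equation. Their pseudo-minimal residual (PMR) modification imitates the minimal residual method \cite{LinS13} at the price of a Galerkin method, and they prove it well posed when the field of values of $A$ lies in the left half-plane. Their restarted version triples the number of columns in each cycle before compression. They also suggest designing modifications for other purposes and treating Riccati equations.

We design a modification for the purpose of restarting. Rather than minimizing the residual, we maximize the approximate solution under a one-sided constraint on the residual. This has the following consequences.
\begin{enumerate}
\item The projected equation is always solvable, the approximations are semi-definite and increase monotonically, and the block size never exceeds $r$ (Propositions~\ref{prop:cycle} and~\ref{prop:restart}).
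\item With suitable tolerances, the method terminates for every restart length $m$, and $\mathcal O(\eps^{-1/(2m-1)})$ cycles suffice for a residual norm $\eps$ (Theorem~\ref{thm:fixed}). For $S=0$ and $r=1$, the exponent is optimal among one-column restarts with the same budget for discarded terms (Theorem~\ref{thm:lower}).
\item With a logarithmic restart length, the number of products with $A$ is linear in a condition number, up to a logarithm, and independent of $n$ (Theorem~\ref{thm:log}). For $S=0$, $r=1$, small $\eps$, and large $n$, this matches a worst-case lower bound for unrestarted Krylov methods (Proposition~\ref{prop:lower}).
\end{enumerate}
We are not aware of an earlier restarted polynomial Krylov projection method for either equation with a fixed block size and a convergence proof in this generality.

Several ingredients are classical. The maximality of the stabilizing solution of a Riccati inequality goes back to Willems \cite{Wil71}. Semi-definite residuals of rank $r$ are familiar from the ADI and RADI iterations \cite{WolP13,BenBKS18,BerF20}, which need shifted linear solves. For the exponential of a dissipative matrix, restarting by time steps converges for every restart length \cite{BotK20}, and integration in time also yields Lyapunov solvers \cite{Saa90}. We use a time step for comparison in one proof, but the algorithm selects neither steps nor shifts.

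Section~\ref{sec:mod} defines the modification and relates it to residual minimization. The restarted algorithm is stated in Section~\ref{sec:restart} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} contains the lower bounds and an example, and Section~\ref{sec:concl} concludes.

\section{A maximal low-rank modification}\label{sec:mod}
We first describe a single cycle. Let $\widehat A=A-\Xi_0S$ for some Hermitian $\Xi_0$, let $\vB\ne0$ have at most $r$ columns, and put
\[
 \rho(Z):=\widehat AZ+Z\widehat A^*-ZSZ+\vB\vB^* .
\]
In the first cycle $\widehat A=A$, $\vB=\vC$, and $\rho=\RR$. Let $\spK_m=\spK_m(\widehat A,\vB)\subseteq\spC^n$ be the span of the columns of $\vB,\widehat A\vB,\dots,\widehat A^{m-1}\vB$. Choose orthonormal bases $\bVV$ of $\spK_m$ and $[\bVV,\vV_+]$ of $\spK_{m+1}$. Then $\vV_+$ has at most $r$ columns, possibly none, and
\begin{equation}\label{eq:arnoldi}
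 \widehat A\bVV=\bVV\HH+\vV_+F,\qquad \HH=\bVV^*\widehat A\bVV,\quad F=\vV_+^*\widehat A\bVV .
\end{equation}
If the block Arnoldi process runs without deflation, then $F=H_{m+1,m}\vE_m^*$, where $\vE_j=\ve_j\otimes I_r$. We denote the orthogonal projectors onto $\spK_m$ and $\spK_{m+1}$ by $P$ and $\Pi$, respectively.

For a tolerance $\delta>0$ and $\Gamma=\bVV^*\vB$, our projected equation is
\begin{equation}\label{eq:proj}
 \HH Y+Y\HH^*-Y\big(\bVV^*S\bVV+\delta^{-1}F^*F\big)Y+\Gamma\Gamma^*+\delta I=0 .
\end{equation}
Its order is at most $mr$, so a dense solver needs $\mathcal O(m^3r^3)$ operations, as for the Galerkin method.

\begin{proposition}\label{prop:cycle}
Equation \eqref{eq:proj} has a unique solution $Y\succeq0$, and it is positive definite. The matrix $Z=\bVV Y\bVV^*$ satisfies
\begin{equation}\label{eq:res}
 \rho(Z)=\vB_+\vB_+^*-\delta\Pi,\qquad
 \vB_+:=\delta^{-1/2}\bVV YF^*+\delta^{1/2}\vV_+ .
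\end{equation}
Moreover, $Z'\preceq Z$ for every Hermitian $Z'$ with range in $\spK_m$ and $\rho(Z')\succeq-\delta I$.
\end{proposition}
\begin{proof}
Put $Q=\bVV^*S\bVV+\delta^{-1}F^*F$. Suppose that $\HH\vx=\lambda\vx$ and $Q\vx=0$ with $\vx\ne0$. Then $\vD^*\bVV\vx=0$ and $F\vx=0$, so \eqref{eq:arnoldi} gives $A\bVV\vx=\widehat A\bVV\vx=\lambda\bVV\vx$. Detectability forces $\operatorname{Re}\lambda<0$. Thus $(Q,\HH)$ is detectable. Since the constant term of \eqref{eq:proj} is positive definite, there is a unique solution $Y\succeq0$, it is positive definite, and $\HH-YQ$ is stable.

Let $Y'$ be Hermitian, let $Z'=\bVV Y'\bVV^*$, and let $\varphi(Y')$ denote the left-hand side of \eqref{eq:proj} at $Y'$. The range of $\rho(Z')$ lies in $\spK_{m+1}$. In the basis $[\bVV,\vV_+]$, the matrix $\rho(Z')+\delta\Pi$ is represented by
\[
 \begin{bmatrix}\varphi(Y')&0\\0&0\end{bmatrix}
 +\begin{bmatrix}\delta^{-1/2}Y'F^*\\ \delta^{1/2}I\end{bmatrix}
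  \begin{bmatrix}\delta^{-1/2}Y'F^*\\ \delta^{1/2}I\end{bmatrix}^*.
\]
Taking $Y'=Y$ gives \eqref{eq:res}. By a Schur complement, $\rho(Z')\succeq-\delta I$ is equivalent to $\varphi(Y')\succeq0$. In that case $E=Y'-Y$ satisfies
\[
 (\HH-YQ)E+E(\HH-YQ)^*=\varphi(Y')+EQE\succeq0 ,
\]
and the stability of $\HH-YQ$ implies $E\preceq0$.
\end{proof}

To compare with \cite{LunP23}, take $S=0$ and assume that there is no deflation. Then \eqref{eq:proj} reads
\[
 (\HH+\MM)Y+Y(\HH+\MM)^*+\Gamma\Gamma^*+\delta I=0,
\]
where $\MM=\vM\vE_m^*$ and $\vM=-(2\delta)^{-1}Y\vE_mH_{m+1,m}^*H_{m+1,m}$. This is the PMR modification with $\HH^{-*}$ replaced by $-Y/(2\delta)$, together with a shift $\delta I$ of the constant term. The matrix $\HH+\MM$ is stable even if $\HH$ is not, because $Y$ and the constant term are positive definite.

\subsection{Connections to residual minimization}
Let $A_\star=A-XS$ and define
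\[
 \GG(Q):=\int_0^\infty e^{tA_\star}Qe^{tA_\star^*}\,dt,\qquad G:=\GG(I),\qquad\gamma:=\norm G .
\]
The map $\GG$ preserves the Loewner order, and $\GG(A_\star E+EA_\star^*)=-E$. In particular, $\norm{\GG(Q)}\le\gamma\norm Q$ for Hermitian $Q$.

\begin{lemma}\label{lem:upper}
If $\Xi$ is Hermitian and $\RR(\Xi)\succeq-\eta I$, then $\Xi\preceq X+\eta G$.
\end{lemma}
\begin{proof}
For $E=\Xi-X$ we have $A_\star E+EA_\star^*=\RR(\Xi)+ESE\succeq-\eta I$. Apply $\GG$.
\end{proof}

\begin{corollary}\label{cor:mr}
Let $Z^{(m)}$ be the matrix of Proposition~\ref{prop:cycle} for $\widehat A=A$ and $\vB=\vC$. Then
\[
 0\preceq Z^{(m)}\preceq Z^{(m+1)}\preceq X+\delta G .
\]
If a Hermitian $\Xi$ with range in $\spK_m$ has $\norm{\RR(\Xi)}\le\delta$, then
$\norm{X-Z^{(m)}}\le\max\{\norm{X-\Xi},\gamma\delta\}$. For $S=0$ this maximum equals $\gamma\delta$.
\end{corollary}
\begin{proof}
Both $Z^{(m)}$ and $\Xi$ are admissible in the maximality statement of Proposition~\ref{prop:cycle}, on $\spK_{m+1}$ and $\spK_m$, respectively. Together with Lemma~\ref{lem:upper}, this gives the first claim and $-\delta G\preceq X-Z^{(m)}\preceq X-\Xi$. For $S=0$ we have $X-\Xi=\GG(\RR(\Xi))$.
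\end{proof}

For Lyapunov equations, $Z^{(m)}$ therefore attains the error bound $\gamma\delta$ no later than the minimal residual method attains the residual norm $\delta$, in either the spectral or the Frobenius norm.

\section{Restarting strategy}\label{sec:restart}
The decomposition \eqref{eq:res} tells us what to keep. We restart with $\vB_+$ and discard $\delta\Pi$, whose norm is known in advance. The result is Algorithm~\ref{alg}, where $0<\eps\le1/2$.

\begin{algorithm}[ht]
\caption{Restarted maximal modification for \eqref{eq:are}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{input} $A$, $\vC$, $\vD$, restart length $m$, target $\eps$, tolerances $\delta_1,\delta_2,\ldots>0$
\State Set $X_0=0$ and $\vB_0=\vC$
\For{$k=1,2,\dots$}
 \State Compute \eqref{eq:arnoldi} for $\widehat A=A_k:=A-(X_{k-1}\vD)\vD^*$ and $\vB=\vB_{k-1}$
 \State Compute the solution $Y\succeq0$ of \eqref{eq:proj} with $\delta=\delta_k$
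 \State Set $Z_k=\bVV Y\bVV^*$, $X_k=X_{k-1}+Z_k$, and $\vB_k=\vB_+$ as in \eqref{eq:res}
 \If{$\norm{\vB_k}^2\le\eps$} \textbf{return} $X_k$ in factored form \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:restart}
Every cycle of Algorithm~\ref{alg} is well defined, $\vB_k$ has at most $r$ columns, and $0\preceq X_{k-1}\preceq X_k$. With $\Pi_j$ the projector $\Pi$ of cycle $j$,
\begin{equation}\label{eq:total}
 \RR(X_k)=\vB_k\vB_k^*-\Delta_k,\qquad\Delta_k:=\sum_{j=1}^k\delta_j\Pi_j .
\end{equation}
Hence $\norm{\RR(X_k)}\le\max\{\norm{\vB_k}^2,\ \delta_1+\dots+\delta_k\}$.
\end{proposition}
\begin{proof}
In cycle $k$ we have $\RR(X_{k-1}+Z)=\RR(X_{k-1})-\vB_{k-1}\vB_{k-1}^*+\rho(Z)$. The claims follow from Proposition~\ref{prop:cycle} by induction. The norm bound holds because \eqref{eq:total} is a difference of two positive semi-definite matrices.
\end{proof}

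Each cycle uses at most $mr$ matrix-vector products with $A$. The iteration needs only the current basis and the block $X_{k-1}\vD$, that is, $\mathcal O(mr+p)$ vectors of length $n$. The factors $\bVV Y^{1/2}$ of the increments are output and are not read again. They can be written out, or compressed as they arrive, without affecting later cycles. Our bounds refer to the uncompressed $X_k$.

\section{Convergence analysis}\label{sec:conv}
We use the classical linearization of \eqref{eq:are} by means of the dual equation; cf.~\cite{CalWW94}. Let $N\succeq0$ solve
\[
 A^*N+NA-N\vC\vC^*N+S=0 .
\]
Our assumptions guarantee that $N$ exists and is unique. For $\Xi\succeq0$ define
\[
 U(\Xi):=(I+XN)(I+\Xi N)^{-1},\qquad\Theta(\Xi):=U(\Xi)(X-\Xi).
\]
If $S=0$, then $N=0$ and $\Theta(\Xi)$ is simply the error $X-\Xi$.

\begin{lemma}\label{lem:theta}
For $\Xi,\Xi'\succeq0$, the matrix $\Theta(\Xi)$ is Hermitian and
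\begin{align}
 \Theta(\Xi)-\Theta(\Xi')&=U(\Xi)(\Xi'-\Xi)U(\Xi')^*,\label{eq:diff}\\
 A_\star\Theta(\Xi)+\Theta(\Xi)A_\star^*&=-U(\Xi)\RR(\Xi)U(\Xi)^*.\label{eq:lin}
\end{align}
The map $\Theta$ reverses the Loewner order. If $\norm X,\norm\Xi\le\xi$ and $\nu:=(1+\xi\norm N)^2$, then $\norm{U(\Xi)^{\pm1}}\le\nu$ and $\norm{X-\Xi}\le\gamma\nu^3\norm{\RR(\Xi)}$.
\end{lemma}
\begin{proof}
The matrix $\Psi(\Xi):=(I+\Xi N)^{-1}\Xi=\Xi^{1/2}(I+\Xi^{1/2}N\Xi^{1/2})^{-1}\Xi^{1/2}$ satisfies $0\preceq\Psi(\Xi)\preceq\Xi$ and
\[
 \Psi(\Xi')-\Psi(\Xi)=(I+\Xi N)^{-1}(\Xi'-\Xi)(I+N\Xi')^{-1}.
\]
Hence $\Theta(\Xi)=(I+XN)(\Psi(X)-\Psi(\Xi))(I+NX)$ is Hermitian, and \eqref{eq:diff} holds. The derivative of $\Theta$ in a direction $E$ is $-UEU^*$, so integration along a segment shows that $\Theta$ reverses the order.

Put $A_N=A-\vC\vC^*N$. Expanding and using the dual equation gives
\[
 (I+\Xi N)\big(A_N\Psi(\Xi)+\Psi(\Xi)A_N^*+\vC\vC^*\big)(I+N\Xi)=\RR(\Xi).
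\]
The middle factor thus vanishes for $\Xi=X$. The two Riccati equations also give $(I+XN)A_N=A_\star(I+XN)$, and \eqref{eq:lin} follows. Finally, $(I+\Xi N)^{-1}=I-\Psi(\Xi)N$ yields the bounds on $U^{\pm1}$, and $X-\Xi=U^{-1}\GG(U\RR(\Xi)U^*)$ by \eqref{eq:lin}.
\end{proof}

By maximality, any admissible trial matrix is a lower bound for the increment $Z_k$. We construct one trial matrix for short cycles and another for longer ones.

\subsection{Fixed restart length}

\begin{lemma}\label{lem:progress}
There is a $\mu_m>0$, depending only on $m$, such that the matrix $Z$ of Proposition~\ref{prop:cycle} satisfies $Z\succeq\mu_m\tau\vB\vB^*$ for every $\tau>0$ with
\[
 \tau\norm{\widehat A}\le1,\qquad(\tau\norm{\widehat A})^{2m}\norm\vB^2\le\delta,\qquad m\tau^2\norm S\norm\vB^2\le1 .
\]
\end{lemma}
\begin{proof}
After padding with zero columns, we may assume that $\vB$ has $r$ columns. Let $J$ be the $m\times m$ lower shift matrix. Since $(J,\ve_1)$ is controllable, the equation $J\Phi_0+\Phi_0J^*-2\Phi_0^2+\ve_1\ve_1^*=0$ has a positive definite solution. Let $\mu_m$ be its smallest eigenvalue, and set $\Phi=\Phi_0\otimes I_r$,
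\[
 \bWW=[\vB,\tau\widehat A\vB,\dots,(\tau\widehat A)^{m-1}\vB],\qquad\vW=(\tau\widehat A)^m\vB,\qquad Z'=\tau\bWW\Phi\bWW^* .
\]
We have $\tau\widehat A\bWW=\bWW(J\otimes I_r)+\vW\vE_m^*$. The hypotheses give $\tau^2\bWW^*S\bWW\preceq I$ and $\norm\vW^2\le\delta$. Therefore
\begin{align*}
 \rho(Z')&=\bWW\Phi\,(2I-\tau^2\bWW^*S\bWW)\,\Phi\bWW^*+\vW\vE_m^*\Phi\bWW^*+\bWW\Phi\vE_m\vW^*\\
 &\succeq(\bWW\Phi\vE_m+\vW)(\bWW\Phi\vE_m+\vW)^*-\vW\vW^*\succeq-\delta I .
\end{align*}
Proposition~\ref{prop:cycle} now gives $Z\succeq Z'\succeq\mu_m\tau\bWW\bWW^*\succeq\mu_m\tau\vB\vB^*$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $m\ge1$. In each of the following cases Algorithm~\ref{alg} terminates, and its output satisfies $\norm{\RR(X_k)}\le\eps$.
\begin{enumerate}
\item[(i)] $\sum_k\delta_k\le\eps$ and $\sum_k\delta_k^{1/(2m)}=\infty$. An example is $\delta_k=\eps/(3k^{3/2})$.
\item[(ii)] $\delta_k=\eps/k_{\max}$ for an integer $k_{\max}\ge c\,\eps^{-1/(2m-1)}$, where $c$ depends only on $A$, $\vC$, $S$, and $m$. In this case at most $k_{\max}$ cycles are performed.
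\end{enumerate}
\end{theorem}
\begin{proof}
The constants $c_j$ below are positive and depend only on $A$, $\vC$, $S$, and $m$. Write $\beta_k=\norm{\vB_k}^2$. Suppose that $K$ cycles are performed and $\delta_1+\dots+\delta_K\le\eps$. By \eqref{eq:total} and Lemma~\ref{lem:upper}, $0\preceq X_k\preceq X+\eps G$ for $k\le K$. Hence $\norm{A_k}\le c_0$ and $\beta_k\le c_0$. Moreover, $\beta_{k-1}>\eps\ge\delta_k$ for $k\le K$. Lemma~\ref{lem:progress} thus applies with $\tau=c_1(\delta_k/\beta_{k-1})^{1/(2m)}$ for a sufficiently small $c_1$, and gives
\begin{equation}\label{eq:gain}
 \tr Z_k\ge c_2\,\delta_k^{1/(2m)}\beta_{k-1}^{1-1/(2m)},\qquad k\le K .
\end{equation}
These traces sum to at most $\tr(X+G)$. Since $\beta_{k-1}>\eps$, this bounds $K$ in case (i).

In case (ii) let $\delta=\eps/k_{\max}$ and $K\le k_{\max}$. Group the cycles $k\le K$ according to the interval $(\eta/2,\eta]$, $\eta=2^{-j}c_0$, $j\ge0$, that contains $\beta_{k-1}$. Consider a nonempty group, and let $k_0$ be its first member. Then $\eta>\eps$, so $\norm{\RR(X_{k_0-1})}\le\eta$ by Proposition~\ref{prop:restart}. Lemma~\ref{lem:theta}, with $\xi=\norm X+\gamma$, gives $\norm{X-X_{k_0-1}}\le\gamma\nu^3\eta$. As $X_K\preceq X+\eta G$, we obtain
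\[
 \sum_{k=k_0}^K\tr Z_k=\tr(X_K-X_{k_0-1})\le c_3\eta .
\]
By \eqref{eq:gain}, the group has at most $c_4(\eta/\delta)^{1/(2m)}$ members. Summation over $j$ yields $K\le c_5(k_{\max}/\eps)^{1/(2m)}$. If $c>c_5^{2m/(2m-1)}$, this is smaller than $k_{\max}$, so the algorithm stops before cycle $k_{\max}$.

In both cases the residual bound follows from Proposition~\ref{prop:restart}.
\end{proof}

Case (i) needs no information about the problem. In case (ii), an unknown $c$ can be handled by doubling $k_{\max}$ and starting over whenever $k_{\max}$ cycles do not suffice. The total is still $\mathcal O(\eps^{-1/(2m-1)})$ cycles.

\subsection{Logarithmic restart length}
The constant in Theorem~\ref{thm:fixed} may depend on $n$. For a dimension-free bound we set
\[
 \xi=2\norm X,\quad a=\norm A+\xi\norm S,\quad\kappa=2a\gamma,\quad\nu=(1+\xi\norm N)^2,\quad\chi=\max\{\kappa,a\xi,\nu\}.
\]
For Lyapunov equations, $\norm X\le\gamma$ and $\nu=1$, so $\chi=\kappa=2\norm A\norm G$. If $A$ is also Hermitian, $\kappa$ is its usual condition number.

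\begin{theorem}\label{thm:log}
Let $\delta_k=\delta\le\eps/(20\chi^6)$, put $\ell=\log(64\chi^2/\delta)$, and let $m\ge2\ell$. Then Algorithm~\ref{alg} returns an $X_k$ with $\norm{\RR(X_k)}\le\eps$ after at most
\[
 K=\Big\lceil\frac{7\kappa}{m}\log\frac{2\chi^5}{\eps}\Big\rceil
\]
cycles. If $S=0$ and $A=A^*$, the factor $7\kappa/m$ can be replaced by $\kappa\ell/m^2$.
\end{theorem}
\begin{proof}
\emph{Preliminaries.} From $A_\star G+GA_\star^*=-I$ and $\norm{A_\star}\le a$ we get $(2a)^{-1}I\preceq G\preceq\gamma I$, and so $\kappa\ge1$. The derivative of $e^{tA_\star}Ge^{tA_\star^*}$ is $-e^{tA_\star}e^{tA_\star^*}$, which gives
\begin{equation}\label{eq:decay}
 e^{tA_\star}Ge^{tA_\star^*}\preceq e^{-t/\gamma}G,\qquad t\ge0 .
\end{equation}
Equation \eqref{eq:are} and $\norm\vC=1$ give $a\xi\ge1$. Since $m\ge2\log(2\chi^5/\eps)$, both versions of $K$ are at most $5\chi$. Hence
\begin{equation}\label{eq:budget}
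 K\delta\le\eps/(4\chi^5)\le1/\kappa .
\end{equation}
By Lemma~\ref{lem:upper}, every $\Xi\succeq0$ with $\RR(\Xi)\succeq-K\delta I$ then has $\norm\Xi\le\norm X+1/(2a)\le\xi$. This applies to all $X_k$ with $k\le K$, and thus $\norm{A_k}\le a$. Now fix a cycle $k\le K$.

\emph{A trial trajectory.} Consider the Chandrasekhar equations \cite{Kai73}
\[
 \dot T=\vL\vL^*,\qquad\dot\vL=(A_k-TS)\vL,\qquad T(0)=0,\quad\vL(0)=\vB_{k-1}.
\]
The matrices $\rho(T)$ and $\vL\vL^*$ have the same derivative and the same initial value, so they coincide. Thus $\Xi(t):=X_{k-1}+T(t)\succeq0$ satisfies $\RR(\Xi)=\vL\vL^*-\Delta_{k-1}$. It follows that $\norm T\le\norm\Xi\le\xi$ and
\[
 \norm\vL^2\le\norm{A\Xi+\Xi A^*+\vC\vC^*+\Delta_{k-1}}\le2a\xi+2\le4a\xi .
\]
In particular, the solution exists for all $t\ge0$. By \eqref{eq:diff} and \eqref{eq:lin},
\[
 \frac{d}{dt}\Theta(\Xi)=-U\vL\vL^*U^*\preceq-U\RR(\Xi)U^*=A_\star\Theta(\Xi)+\Theta(\Xi)A_\star^*,
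\]
and integration gives
\begin{equation}\label{eq:flow}
 \Theta(\Xi(\tau))\preceq e^{\tau A_\star}\Theta(X_{k-1})e^{\tau A_\star^*},\qquad\tau\ge0 .
\end{equation}

\emph{Distance from the Krylov subspace.} We claim that
\begin{equation}\label{eq:local}
 8a\norm{(I-P)T(\tau)}\le\delta\qquad\text{for }\tau=m/(14a).
\end{equation}
We use an exponential weight in the manner of Combes and Thomas \cite{ComT73}. For $0\le j<m$, let $Q_j$ be the orthogonal projector onto $\spK_{j+1}\ominus\spK_j$, where $\spK_0=\{0\}$. Put $Q_m=I-P$ and $\Lambda=\sum_{j=0}^me^jQ_j$. We have $Q_iA_kQ_j=0$ for $i>j+1$, and each block diagonal $\sum_jQ_{j+d}A_kQ_j$ has norm at most $a$. Therefore $\norm{\Lambda A_k\Lambda^{-1}}\le a\sum_{d\le1}e^d\le5a$. Now
\[
 \frac{d}{dt}(\Lambda\vL)=(\Lambda A_k\Lambda^{-1})\Lambda\vL-(\Lambda T)S\vL,\qquad
 \frac{d}{dt}(\Lambda T)=(\Lambda\vL)\vL^*,
\]
and $\norm S^{1/2}\norm\vL\le2a$. The function $g=\norm{\Lambda\vL}+\norm S^{1/2}\norm{\Lambda T}$ consequently satisfies $g(t)\le g(0)+7a\int_0^tg$. Since $\Lambda\vB_{k-1}=\vB_{k-1}$, Gr\"onwall's inequality gives $g(t)\le2\sqrt{a\xi}\,e^{7at}$. Hence
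\[
 \norm{(I-P)T(\tau)}\le e^{-m}\norm{\Lambda T(\tau)}\le e^{-m}\int_0^\tau4a\xi e^{7at}\,dt\le\xi e^{-m/2}.
\]
As $8a\xi e^{-m/2}\le8\chi e^{-\ell}\le\delta$, this proves \eqref{eq:local}.

\emph{Comparison.} Let $Z'=PT(\tau)P\succeq0$. By \eqref{eq:local},
\[
 \norm{Z'-T(\tau)}\le2\norm{(I-P)T(\tau)}\le\delta/(4a).
\]
Hence $\norm{\rho(Z')-\rho(T(\tau))}\le(2a+2\xi\norm S)\,\delta/(4a)\le\delta$. Because $\rho(T(\tau))\succeq0$, Proposition~\ref{prop:cycle} yields $X_k\succeq X_{k-1}+Z'$. Lemma~\ref{lem:theta} and $I\preceq2aG$ then give
\[
 \Theta(X_k)\preceq\Theta(X_{k-1}+Z')\preceq\Theta(\Xi(\tau))+\nu^2\delta G .
\]
By \eqref{eq:lin}, $\Theta(X_0)\preceq\nu^2G$. Induction with \eqref{eq:decay} and \eqref{eq:flow} shows that
\[
 \Theta(X_k)\preceq\nu^2(q^k+k\delta)G,\qquad q:=e^{-\tau/\gamma}=e^{-m/(7\kappa)} .
\]
On the other hand, $\RR(X_k)\succeq-k\delta I$ and \eqref{eq:lin} imply $\Theta(X_k)\succeq-\nu^2k\delta G$. Using \eqref{eq:lin} once more, we find $\norm{\RR(X_k)}\le\kappa\nu^4(q^k+k\delta)$. If the algorithm has not stopped earlier, then by \eqref{eq:total} and \eqref{eq:budget},
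\[
 \norm{\vB_K}^2\le\chi^5(q^K+2K\delta)\le\eps .
\]
Proposition~\ref{prop:restart} and \eqref{eq:budget} give the residual bound.

\emph{The Hermitian case.} Let $S=0$ and $A=A^*$. It suffices to prove \eqref{eq:local} for $\tau=m^2/(2\ell a)$, because then $q=e^{-m^2/(\kappa\ell)}$. Here $\vL(t)=e^{tA}\vB_{k-1}$. As in \cite{DruK89}, we expand in Chebyshev polynomials $C_j$,
\[
 e^{tA}=\sum_{j\in\mathbb Z}e^{-s}I_j(s)\,C_{|j|}(I+2A/a),\qquad s=ta/2\le m^2/(4\ell),
\]
where $I_j\ge0$ are the modified Bessel functions. Put $\theta=2\ell/m\le1$. Since $\sum_jI_j(s)e^{j\theta}=e^{s\cosh\theta}$ and $\cosh\theta-1\le\theta^2$, the coefficients with $|j|\ge m$ sum to at most $2e^{s\theta^2-m\theta}\le2e^{-\ell}$. Thus $\norm{(I-P)\vL(t)}\le2e^{-\ell}\norm{\vB_{k-1}}$ for $t\le\tau$. With $\norm{e^{tA}}=e^{-t/(2\gamma)}$ and $\norm{\vB_{k-1}}^2\le4\kappa$, we obtain
\[
 8a\norm{(I-P)T(\tau)}\le8a\cdot2e^{-\ell}\cdot4\kappa\cdot2\gamma=64\kappa^2e^{-\ell}=\delta .\qedhere
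\]
\end{proof}

\begin{corollary}\label{cor:cost}
With $\delta=\eps/(20\chi^6)$ and $m=\lceil2\ell\rceil$, Algorithm~\ref{alg} needs $\mathcal O(r\kappa\log(\chi/\eps))$ matrix-vector products with $A$ and, apart from the output, $\mathcal O(r\log(\chi/\eps)+p)$ vectors of length $n$. The implied constants are absolute.
\end{corollary}
\begin{proof}
We have $m=\mathcal O(\log(\chi/\eps))$ and $mK\le7\kappa\log(2\chi^5/\eps)+m$.
\end{proof}

The parameter $\chi$ enters these costs only through its logarithm, so a crude upper bound for it is enough to choose $\delta$ and $m$.

\section{Lower bounds and an example}\label{sec:lower}
In this section $S=0$, $r=1$, and $\vC=\vc$.

\subsection{Restarts that keep one column}
Consider any scheme that starts from $\vb_0=\vc$ and, in cycle $k$, chooses a Hermitian increment $Z_k$ with range in $\spK_m(A,\vb_{k-1})$ and a vector $\vb_k\in\spK_{m+1}(A,\vb_{k-1})$. The scheme continues with the constant term $\vb_k\vb_k^*$ and so discards
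\begin{equation}\label{eq:discard}
 \Omega_k:=\vb_k\vb_k^*-\big(AZ_k+Z_kA^*+\vb_{k-1}\vb_{k-1}^*\big).
\end{equation}
The choices may use full knowledge of $A$. Algorithm~\ref{alg} is of this form, with $\Omega_k=\delta_k\Pi_k$.

\begin{theorem}\label{thm:lower}
Suppose that $\dim\spK_{m+1}(A,\vc)=m+1$. There are $c_*,\eps_*>0$, depending only on $A$, $\vc$, and $m$, such that for every scheme of this form and every $0<\eps\le\eps_*$,
\[
 \norm{\vb_K}^2\le\eps\quad\text{and}\quad\sum_{k=1}^K\norm{\Omega_k}\le\eps
 \qquad\text{imply}\qquad K\ge c_*\,\eps^{-1/(2m-1)} .
\]
\end{theorem}
\begin{proof}
Put $d(\vb)=\min_{|\zeta|=1}\norm{\vb-\zeta\vc}$. Choose $d_0\in(0,1/2)$ and $\sigma>0$ such that all $m+1$ singular values of $[\vb,A\vb,\dots,A^m\vb]$ are at least $\sigma$ whenever $d(\vb)\le d_0$. Let $\eps_*=\min\{1/4,\sigma^2\}$. Then $d(\vb_K)\ge1/2>d_0$.

Suppose that $d(\vb_{k-1})\le d_0$. Let $\bWW=[\vb_{k-1},\dots,A^m\vb_{k-1}]$, and let $\bWW_0$ consist of its first $m$ columns. We can write
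\[
 \vb_k=f(A)\vb_{k-1},\qquad Z_k=\bWW_0Y\bWW_0^*,\qquad\Omega_k=\bWW\Omega\bWW^*,
\]
with $f(z)=\sum_{j=0}^mf_jz^j$ and $\omega:=\norm\Omega\le\norm{\Omega_k}/\sigma^2\le1$. Since $\bWW$ has full column rank, \eqref{eq:discard} is an identity between coefficient matrices of order $m+1$. Multiply that identity by the row $v=(1,it,\dots,(it)^m)$, $t\in\mathbb R$, from the left and by $v^*$ from the right. The two terms containing $Y$ carry the factors $it$ and $-it$ and cancel. What remains is
\[
 |f(it)|^2=1+v\Omega v^* .
\]
Setting $t=0$ gives $\big||f_0|-1\big|\le\omega$. Furthermore, $|f(it)|^2\le m+2$ for $|t|\le\omega^{-1/(2m)}$, where this range is all of $\mathbb R$ if $\omega=0$. After rescaling $t$, the equivalence of norms on polynomials of degree at most $m$ gives $|f_j|\le c_1\omega^{j/(2m)}$ for $j\ge1$, with $c_1$ depending only on $m$. Hence $\vb_k$ lies within $c_2\norm{\Omega_k}^{1/(2m)}$ of a unimodular multiple of $\vb_{k-1}$, where $c_2$ depends only on $A$, $\vc$, and $m$. That is,
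\[
 d(\vb_k)\le d(\vb_{k-1})+c_2\norm{\Omega_k}^{1/(2m)} .
\]
We sum up to the first index with $d(\vb_k)>d_0$ and apply H\"older's inequality:
\[
 d_0<c_2\sum_{k=1}^K\norm{\Omega_k}^{1/(2m)}\le c_2K^{1-1/(2m)}\eps^{1/(2m)} .
\]
Solving for $K$ proves the claim.
\end{proof}

Thus some discarding is unavoidable in this class, and the exponent in Theorem~\ref{thm:fixed} is sharp for every $m$. The theorem does not cover schemes that keep more columns or rely on cancellation among the $\Omega_k$.

\subsection{Unrestarted Krylov methods}
The next bound uses the familiar example of a shifted Jordan block.

\begin{proposition}\label{prop:lower}
For every $\kappa_0\ge3$ and every $n$ there is a stable Lyapunov equation of order $n$ with $r=1$ and $\kappa\le\kappa_0$ that has the following property. If $s<n$ and a Hermitian $\Xi$ with range in $\spK_s(A,\vc)$ satisfies $\norm{\RR(\Xi)}\le\eps$, then
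\[
 2s+1\ge\frac{\kappa_0}{6}\log\frac{9}{\kappa_0^2\eps}.
\]
\end{proposition}
\begin{proof}
Take $\alpha=3/\kappa_0$, $A=J-(1+\alpha)I$ with $J$ the lower shift matrix, and $\vc=\ve_1$. Then $\norm A\le3$ and $A+A^*\preceq-2\alpha I$, so $\gamma\le1/(2\alpha)$ and $\kappa\le\kappa_0$. Since $\ve_{s+1}$ is orthogonal to $\spK_s(A,\vc)$ and $\binom{2s}{s}\ge4^s/(2s+1)$,
\[
 \frac{\eps}{2\alpha}\ge\norm{X-\Xi}\ge\ve_{s+1}^*X\ve_{s+1}
 =\int_0^\infty e^{-2(1+\alpha)t}\frac{t^{2s}}{(s!)^2}\,dt\ge\frac{1}{2(2s+1)(1+\alpha)^{2s+1}} .
\]
Both $\alpha(2s+1)$ and $(1+\alpha)^{2s+1}$ are at most $e^{\alpha(2s+1)}$. Hence $\eps\ge\alpha^2e^{-2\alpha(2s+1)}$.
\end{proof}

For $\eps\le\kappa_0^{-3}$, the lower bound is at least $(\kappa_0/24)\log(\kappa_0/\eps)$. In this range and for large $n$, Corollary~\ref{cor:cost} shows that restarting after logarithmically many steps loses only a constant factor in the worst case over stable matrices.

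Finally, the Galerkin and PMR methods admit no counterpart of Theorem~\ref{thm:fixed}.

\begin{example}
Let $A=A_0-\ve_n\ve_n^*$ and $\vc=\ve_1$, where $A_0$ is real, skew-symmetric, and tridiagonal with positive subdiagonal. Every eigenpair of $A$ satisfies $\norm\vx^2\operatorname{Re}\lambda=-|x_n|^2$ and $x_n\ne0$, so $A$ is stable. For $m<n$, the matrix $\HH$ is a leading block of $A_0$ and has imaginary eigenvalues. The PMR matrix $\HH+\HH^{-*}F^*F$, when it is defined, has imaginary eigenvalues too, because its eigenpairs satisfy $\lambda\,\vx^*\HH^*\vx=\norm{\HH\vx}^2+\norm{F\vx}^2>0$. Both matrices are unreduced upper Hessenberg, so each left eigenvector $\vy$ has $\vy^*\ve_1\ne0$. Multiplying the projected Lyapunov equation by $\vy^*$ and $\vy$ would give $|\vy^*\ve_1|^2=0$. Hence neither method can complete its first cycle for any $m<n$, whereas Algorithm~\ref{alg} converges already for $m=1$.
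\end{example}

\section{Conclusions and outlook}\label{sec:concl}
A low-rank modification can take over the task of residual compression in restarted projection methods. Maximizing the approximate solution under a one-sided residual constraint yields a residual factor of fixed width, and the same maximality lets us bound each cycle from below by an explicit trial matrix. This gives convergence for all stable Lyapunov equations and all stabilizable and detectable Riccati equations, with matching lower bounds for Lyapunov equations in the regimes of Section~\ref{sec:lower}.

Some limitations remain. It is the approximations that are monotone, and we make no such claim for the residual norms. For a fixed restart length the guaranteed rate is algebraic in $\eps$, and for Hermitian $A$ the Lanczos-based methods \cite{Kre08,CasHK25} have a better dependence on $\kappa$ than our bound for short cycles. We have not carried out numerical experiments or a rounding error analysis. In particular, \eqref{eq:proj} will need careful scaling when $\delta$ is very small. Sylvester equations, for which the Loewner order is not available, are a natural next problem.

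\begin{thebibliography}{99}

\bibitem{Ant05} A.~C. Antoulas. \emph{Approximation of Large-Scale Dynamical Systems}. SIAM, 2005.

\bibitem{BenBKS18} P.~Benner, Z.~Bujanovi\'c, P.~K\"urschner, and J.~Saak. RADI: a low-rank ADI-type algorithm for large scale algebraic Riccati equations. \emph{Numer. Math.}, 138:301--330, 2018.

\bibitem{BerF20} C.~Bertram and H.~Fa{\ss}bender. Riccati ADI: Existence, uniqueness and new iterative methods. arXiv:2004.11212, 2020.

\bibitem{BotK20} M.~A. Botchev and L.~A. Knizhnerman. ART: Adaptive residual-time restarting for Krylov subspace matrix exponential evaluations. \emph{J. Comput. Appl. Math.}, 364:112311, 2020.

\bibitem{CalWW94} F.~M. Callier, J.~Winkin, and J.~L. Willems. Convergence of the time-invariant Riccati differential equation and LQ-problem: mechanisms of attraction. \emph{Int. J. Control}, 59:983--1000, 1994.

\bibitem{CasHK25} A.~A. Casulli, F.~Hrobat, and D.~Kressner. Lanczos with compression for symmetric matrix Lyapunov equations. arXiv:2505.22498, 2025.

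\bibitem{ComT73} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34:251--270, 1973.

\bibitem{DruK89} V.~L. Druskin and L.~A. Knizhnerman. Two polynomial methods of calculating functions of symmetric matrices. \emph{USSR Comput. Math. Math. Phys.}, 29(6):112--121, 1989.

\bibitem{FroLS20} A.~Frommer, K.~Lund, and D.~B. Szyld. Block Krylov subspace methods for functions of matrices II: Modified block FOM. \emph{SIAM J. Matrix Anal. Appl.}, 41(2):804--837, 2020.

\bibitem{Kai73} T.~Kailath. Some new algorithms for recursive estimation in constant linear systems. \emph{IEEE Trans. Inform. Theory}, 19:750--760, 1973.

\bibitem{Kre08} D.~Kressner. Memory-efficient Krylov subspace techniques for solving large-scale Lyapunov equations. In \emph{IEEE International Conference on Computer-Aided Control Systems}, pages 613--618, 2008.

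\bibitem{KreLMP21} D.~Kressner, K.~Lund, S.~Massei, and D.~Palitta. Compress-and-restart block Krylov subspace methods for Sylvester matrix equations. \emph{Numer. Linear Algebra Appl.}, 28(1):e2339, 2021.

\bibitem{LanR95} P.~Lancaster and L.~Rodman. \emph{Algebraic Riccati Equations}. Oxford University Press, 1995.

\bibitem{LinS13} Y.~Lin and V.~Simoncini. Minimal residual methods for large scale Lyapunov equations. \emph{Appl. Numer. Math.}, 72:52--71, 2013.

\bibitem{LunP23} K.~Lund and D.~Palitta. Low-rank-modified Galerkin methods for the Lyapunov equation. arXiv:2312.00463, 2023.

\bibitem{PalSS23} D.~Palitta, M.~Schweitzer, and V.~Simoncini. Sketched and truncated polynomial Krylov subspace methods: Matrix Sylvester equations. arXiv:2311.16019, 2023.

\bibitem{Saa90} Y.~Saad. Numerical solution of large Lyapunov equations. In \emph{Signal Processing, Scattering and Operator Theory, and Numerical Methods}, pages 503--511. Birkh\"auser, 1990.

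\bibitem{Sim16} V.~Simoncini. Computational methods for linear matrix equations. \emph{SIAM Rev.}, 58(3):377--441, 2016.

\bibitem{Wil71} J.~C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control}, 16:621--634, 1971.

\bibitem{WolP13} T.~Wolf and H.~K.~F. Panzer. The ADI iteration for Lyapunov equations implicitly performs $\mathcal H_2$ pseudo-optimal model order reduction. arXiv:1309.3985, 2013.

\end{thebibliography}
\end{document}
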